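\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathrm{pmmse}}
\newcommand{\mm}{\mathrm{mmse}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\SP}{\mathscr{P}}
\newcommand{\tX}{\tilde X}

\begin{document}
\title{Logarithmically Many Moments Measure Information\\
in Gaussian Channels with Bounded Posterior Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many moments of a $d$-dimensional input are needed to find its mutual information in a Gaussian channel to within $\varepsilon$ nats? For unrestricted inputs, the order must be at least proportional to $d$. We consider \emph{stable} inputs: the posterior covariance is bounded in operator norm, for every observation, up to a signal-to-noise ratio (SNR) above the one in use. Fix the bound and the two SNRs, and let $d$ be large and $e^{-d^{1/4}}\le\varepsilon\le1$. We prove that moments of order $\Theta(\log(d/\varepsilon))$ are necessary and sufficient within this class, and that they determine the whole output law in relative entropy. The minimax sample complexity of estimating the mutual information of a centered stable input is $d^{\Theta(\log(d/\varepsilon))}$. The explicit polynomial-MMSE formula of Alghamdi and Calmon needs degree $\Theta(\log^2(d/\varepsilon))$ in the worst case over the class. The main tool is a dimension-free monotonicity formula for the relative entropy between the outputs of two stable inputs.
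\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\R^d$, let $N$ be an independent standard normal vector, and put $Y_r=\sqrt r X+N$. The I-MMSE relation \cite{GSV} reads
\begin{equation}\label{immse}
I(X,t):=I(X;Y_t)=\frac12\int_0^t\mm(X,r)\,dr .
\end{equation}
Alghamdi and Calmon \cite{AC} replace the minimum mean-square error (MMSE) by the polynomial MMSE (PMMSE) $\pp_n(X,r)$, the least error of an estimator of degree at most $n$ in $Y_r$. At finite SNR their construction gives
\begin{equation}\label{In}
I_n(X,t):=\frac12\int_0^t\pp_n(X,r)\,dr .
\end{equation}
This depends only on the moments of $X$ up to order $2n$. It decreases to $I(X,t)$ when $X$ has a moment-generating function, and sample moments turn it into an estimator.

There are up to $(d+1)^n$ moments of order at most $n$, so the value of any such method depends on how $n$ must grow with $d$. We determine this growth for the following inputs, both for the best possible use of moments and for \eqref{In}.

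\begin{definition}\label{def}
Put $\Lambda_r(\theta)=\log\E\exp(\langle\theta,X\rangle-r|X|^2/2)$. The input $X$ is \emph{$(K,T)$-stable} if $\Lambda_0$ is finite on $\R^d$ and
\[
A_r(\theta):=\nabla^2\Lambda_r(\theta)\preceq K\,\Id\qquad\text{for all }\theta\in\R^d,\ 0\le r\le T .
\]
\end{definition}

For $r>0$, $A_r(\theta)$ is the covariance of $X$ given $\sqrt r\,Y_r=\theta$. Stability is thus a uniform way of excluding a phase transition of the posterior below SNR $T$. It requires neither a density nor log-concavity.

\subsection{Overview of Main Results}

Fix $K>0$ and $0<t<T$, and put $\kappa=e^{-3KT}$. Statements involving an accuracy $\varepsilon$ refer to large $d$ and $e^{-d^{1/4}}\le\varepsilon\le1$. This accuracy is absolute, not per coordinate.

The central result is Theorem~\ref{thm:mom}. If two $(K,T)$-stable inputs have the same moments up to order $n\ge1$, then their outputs satisfy
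\begin{equation}\label{main}
D(Y_t\,\|\,\tilde Y_t)\le KTd\,(t/T)^{\kappa(n+1)} .
\end{equation}
Hence, within the stable class, moments of order $O(\log(d/\varepsilon))$ determine the output law to relative entropy $\varepsilon$. They also determine the mutual information to $\varepsilon$ nats. The order is optimal for both purposes.

Behind \eqref{main} is Theorem~\ref{thm:mono}. For stable inputs, with $D(r)=D(Y_r\|\tilde Y_r)$, it shows that
\[
r\longmapsto e^{3Kr}\,\frac{d\log D(r)}{d\log r}\quad\text{is nondecreasing.}
\]
Matching moments force this slope to be at least $n+1$ at zero SNR. Monotonicity keeps it large up to SNR $T$, at no cost in the dimension.

For the explicit formula \eqref{In}, Theorem~\ref{thm:bern} gives, for large $n$,
\[
\sup_{X\ (K,T)\text{-stable}}\big(I_n(X,t)-I(X,t)\big)=d\,e^{-\Theta(\sqrt n)} .
\]
So the formula needs degree $\Theta(\log^2(d/\varepsilon))$, the square of the optimal order.

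Theorem~\ref{thm:samp} concerns i.i.d.\ samples of a centered stable input. It shows that $d^{\Theta(\log(d/\varepsilon))}$ samples are necessary and sufficient for estimating $I(X,t)$. The estimator attaining this bound searches over the class, and we make no claim about its running time. The plug-in version of \eqref{In} succeeds with $d^{O(\log^2(d/\varepsilon))}$ samples and arithmetic operations.

\subsection{Related Literature}

The rate proved in \cite{AC} is faster than every power of $n$, for scalar inputs that are compactly supported, even and unimodal. Its vector results give no rate, and its sample bounds keep $n$ fixed. The PMMSE is also studied as the low-degree MMSE \cite{SW}.

Gaussian mixtures are usually compared through their moments by a Hermite expansion; see \cite{WY}, \cite{CN} for large-noise asymptotics, and \cite{DD} for recovery rates when $d=o(n)$. That expansion is our Lemma~\ref{lem:low}. Its prefactor is exponential in $d$ at constant SNR, so we use it only near zero SNR. Without a structural assumption, estimating $I(X,t)$ takes exponentially many samples in $d$ \cite{GGNP}.

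The closest work is on polynomial approximation under log-concave measures. Klartag and Putterman \cite{KP} proved that a Rayleigh quotient is monotone along the heat flow. Building on this, Bizeul and Klartag \cite{BK} proved a dimension-free Jackson inequality for strongly log-concave measures; see also \cite{CGMV,Score}. For strongly log-concave inputs that inequality gives $\pp_n-\mm=O(d/n)$. These monotonicity results are linear: they concern functions in $L^2$ of one measure. Theorem~\ref{thm:mono} is a nonlinear counterpart, which applies even when the two output laws are nearly singular. We have not found it, or \eqref{main}, in the literature.

Several other ingredients are known. The use of a monotone frequency function comes from unique continuation \cite{Poon}. The two derivative formulas in \eqref{der} appear in \cite{Verdu} and \cite{Wib}. Lemma~\ref{lem:decay} adapts the argument of \cite{KP,BK,Score} to stable inputs. Lemma~\ref{lem:cum} is the elementary direction of the link between Poincar\'e inequalities and tilted averages used in \cite{BKL}. The rate $e^{-c\sqrt n}$ for scalar Hermite series goes back to Hille \cite{Hille}.

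\subsection{Paper Organization}

Section~\ref{s:mono} proves the monotonicity formula, and Section~\ref{s:mom} applies it to moments. Section~\ref{s:bern} treats the PMMSE, and Section~\ref{s:est} treats estimation. Three technical proofs are in the appendices.

\subsection{Notation}

The letters $c,C$ denote positive constants that depend only on $(K,t,T)$ and may change from line to line. For a tensor, $\|\cdot\|$ is the Hilbert--Schmidt norm. The space of polynomials of total degree at most $n$ is $\SP_n$, and $E_n[U\mid Y]$ is the orthogonal projection of $U$ onto $\{p(Y):p\in\SP_n\}$. The $\mathcal N(0,r\,\Id)$ density is $\gamma_r$. The class $\cC$ consists of the smooth functions that, together with all their derivatives, grow at most polynomially. A tilde marks objects attached to a second input $\tX$.

\subsection{Assumptions}

From now on, ``stable'' means $(K,T)$-stable. Stability is invariant under translation. If $X$ is $(K,T)$-stable, then $aX$ is $(a^2K,T/a^2)$-stable and $I(aX,t)=I(X,a^2t)$. Here are some examples.
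\begin{enumerate}
\item An $\alpha$-strongly log-concave input is $(1/\alpha,T)$-stable for all $T$, by the Brascamp--Lieb inequality.
\item An input with independent coordinates in $[-1,1]$ is $(1,T)$-stable for all $T$.
\item If $Z$ has independent coordinates in $[-1,1]$ and $a=T\|H\|_{\rm op}^2<1$, then $HZ$ is stable with $K=\|H\|_{\rm op}^2/(1-a)$. The argument is that of \cite{BB}. The posterior of $Z$ is a product law reweighted by $e^{|Rz|^2/2}$, where $R^2=r(\|H\|_{\rm op}^2\Id-H^{\mathsf T}H)\preceq a\,\Id$. Under it, let $\xi$ be $RZ$ plus standard normal noise. Then $\xi$ is $(1-a)$-strongly log-concave, and $Z$ given $\xi$ has a product law whose mean is $\sqrt a$-Lipschitz in $\xi$. So $\mathrm{Cov}(Z)\preceq(1+\frac a{1-a})\Id$.
\item On $\{\pm1\}^d$, stability means bounded covariance under all external fields, a form of spectral independence \cite{CE}. It holds, for instance, for zero-field ferromagnetic Ising models with bounded susceptibility \cite{DSS}.
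\end{enumerate}

In \eqref{main} it is not enough that one of the two inputs be stable. For any fixed rate $\varrho>0$, the Gilbert--Varshamov bound gives binary linear codes of rate at most $\varrho$ and dual distance $\Omega(d)$. A uniform codeword in $\{\pm1\}^d$ then shares its moments up to order $\Omega(d)$ with the uniform law on the cube. Its information is at most $\varrho d\log2$, which for small $\varrho$ is below that of the cube by $\Omega(d)$.

\section{A Monotonicity Formula for Relative Entropy}\label{s:mono}

\begin{theorem}\label{thm:mono}
Let $X,\tX$ be stable with different laws. Put $D(r)=D(Y_r\|\tilde Y_r)$ and $\nu(r)=rD'(r)/D(r)$. Let $r\in(0,T]$, and suppose that, for all $\theta$, the eigenvalues of $A_r(\theta)$ and $\tilde A_r(\theta)$ lie in $[K_-(r),K_+(r)]$. Then
\begin{equation}\label{mono}
(\log\nu)'(r)\ge2K_-(r)-3K_+(r).
\end{equation}
In particular, $e^{3Kr}\nu(r)$ is nondecreasing, and for all $b>0$ and $0<r_0\le t$,
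\begin{equation}\label{three}
D(t)\le\max\big\{(t/r_0)^b\,D(r_0),\ (t/T)^{\kappa b}\,D(T)\big\}.
\end{equation}
\end{theorem}

\subsection{The Observation Process}

Let $\theta_r=rX+B_r$, where $B$ is a Brownian motion independent of $X$. Then $(X,\theta_r/\sqrt r)$ has the law of $(X,Y_r)$. The density of $\theta_r$ is $e^{\Lambda_r}\gamma_r=:e^{-V_r}$, and $f_r:=\nabla\Lambda_r$ is the conditional mean of $X$ given $\theta_r$. Direct differentiation gives
\begin{equation}\label{hj}
\nabla V_r(\theta)=\frac\theta r-f_r(\theta),\qquad
\nabla^2V_r=\frac{\Id}r-A_r,\qquad
\partial_r\Lambda_r+\tfrac12\Delta\Lambda_r+\tfrac12|f_r|^2=0 .
\end{equation}
By the innovations theorem, $d\theta_r=f_r(\theta_r)\,dr+dW_r$ for a Brownian motion $W$. Hence
\begin{equation}\label{ito}
\frac d{dr}\E\,u_r(\theta_r)=\E\,(\cD u)_r(\theta_r),\qquad \cD:=\partial_r+\tfrac12\Delta+f_r\cdot\nabla .
\end{equation}

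Stability makes $X$ and all its posteriors sub-Gaussian about their means, with variance proxy $K$. It also makes $f_r$ $K$-Lipschitz. Derivatives of $\Lambda$ are polynomials in posterior moments. They therefore grow at most polynomially in $\theta$, uniformly in $r\le T$, and the spatial derivatives of $f_r$ are bounded. This justifies the uses of \eqref{ito} and of integration by parts below. It also shows that the transition operators
\[
Q_{r,\rho}u(\theta):=\E[u(\theta_\rho)\mid\theta_r=\theta],\qquad 0<r\le\rho\le T,
\]
preserve $\cC$. Inside an expectation, a function with index $r$ is evaluated at $\theta_r$.

\subsection{Proof of Theorem~\ref{thm:mono}}

Put $v_r=f_r-\tilde f_r$, and let
\[
J(r)=\E|v_r|^2,\qquad H(r)=\E\|A_r-\tilde A_r\|^2 .
\]
Gaussian convolution is injective, so $D$ and $J$ are positive. We have $D=\E[\Lambda_r-\tilde\Lambda_r]$. By \eqref{hj}, $\cD(\Lambda-\tilde\Lambda)=\frac12|v|^2$ and $\cD v=-\tilde Av$. Thus \eqref{ito} gives
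\begin{equation}\label{der}
D'=\tfrac12J,\qquad J'=H-2\,\E\langle v_r,\tilde A_rv_r\rangle\ge H-2K_+J .
\end{equation}

The main step is a lower bound on $H$. We move the first output towards the second along $-v_r$, and use that relative entropy cannot become negative.

Fix $r$, and put $a=1/r-K_-$ and $\delta=K_+-K_-$. Then $\nabla^2\tilde V_r\preceq a\,\Id$, and $a>0$ because $e^{-\tilde V_r}$ is integrable. For $\lambda>0$ with $\lambda\delta<1$, let $S(\theta)=\theta-\lambda v_r(\theta)$. Its Jacobian satisfies
\[
\nabla S=\Id-\lambda(A_r-\tilde A_r)\succeq(1-\lambda\delta)\Id .
\]
So $S$ is the gradient of a strongly convex function, and is a diffeomorphism of $\R^d$. Changing variables,
\begin{equation}\label{push}
0\le D\big(S(\theta_r)\,\|\,\tilde\theta_r\big)
=D-\E\log\det\nabla S(\theta_r)+\E\big[\tilde V_r(S(\theta_r))-\tilde V_r(\theta_r)\big].
\end{equation}
For every real $x\le\lambda\delta$ we have $-\log(1-x)\le x+x^2/(2(1-\lambda\delta))$. Apply this to the eigenvalues of $\lambda(A_r-\tilde A_r)$, and apply Taylor's theorem to $\tilde V_r$:
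\begin{align*}
-\E\log\det\nabla S(\theta_r)&\le\lambda\,\E\,\mathrm{div}\,v_r+\frac{\lambda^2H}{2(1-\lambda\delta)},\\
\E\big[\tilde V_r(S(\theta_r))-\tilde V_r(\theta_r)\big]&\le-\lambda\,\E\langle\nabla\tilde V_r,v_r\rangle+\tfrac12\lambda^2aJ .
\end{align*}
Integration by parts gives $\E\,\mathrm{div}\,v_r=\E\langle\nabla V_r,v_r\rangle$. Since $\nabla V_r-\nabla\tilde V_r=-v_r$, inequality \eqref{push} implies
\[
0\le D-\lambda J+\tfrac12\lambda^2aJ+\frac{\lambda^2H}{2(1-\lambda\delta)} .
\]

Now take $\lambda=2D/J=r/\nu$. If $\lambda\delta<1$, the last display gives
\[
\frac HJ\ge\frac{(1-\lambda a)(1-\lambda\delta)}\lambda\ge\frac1\lambda-a-\delta .
\]
If $\lambda\delta\ge1$, then $1/\lambda-a-\delta<0\le H/J$. In both cases $H/J\ge(\nu-1)/r+2K_--K_+$. Together with \eqref{der}, this yields
\[
(\log\nu)'=\frac1r+\frac{J'}J-\frac\nu r\ge2K_--3K_+ .
\]

The choice $K_-=0$, $K_+=K$ shows that $e^{3Kr}\nu(r)$ is nondecreasing. If $e^{3Kt}\nu(t)\le b$, then $\nu\le b$ on $(0,t]$. Otherwise $\nu\ge\kappa b$ on $[t,T]$. Integrating $(\log D)'=\nu/r$ over $[r_0,t]$ in the first case, and over $[t,T]$ in the second, proves \eqref{three}.\qed

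\section{Information from Logarithmically Many Moments}\label{s:mom}

\begin{theorem}\label{thm:mom}
\emph{(i)} Let $X,\tX$ be stable inputs in $\R^d$ with the same moments up to order $n\ge1$. Then
\[
D(Y_t\|\tilde Y_t)\le KTd\Big(\frac tT\Big)^{\kappa(n+1)},\qquad
|I(X,t)-I(\tX,t)|\le Kd\,e^{Kt}\sqrt{2tT}\,\Big(\frac tT\Big)^{\kappa(n+1)/2}.
\]
\emph{(ii)} For $2\le n<d$, there are centered stable inputs in $\R^d$ with the same moments up to order $n$ and
\[
D(Y_t\|\tilde Y_t)=|I(X,t)-I(\tX,t)|\ge d\,e^{-Cn}.
\]
\end{theorem}

\subsection{The Upper Bound}

For a finite signed measure $\sigma$, write $Z_\sigma(\theta)=\int e^{\langle\theta,x\rangle-r|x|^2/2}\,d\sigma(x)$.

\begin{lemma}\label{lem:low}
Let $P$ be a centered probability measure with finite second moment, and suppose $\int e^{r|x|^2/2}\,d|\sigma|<\infty$. Then
\[
\int\frac{Z_\sigma^2}{Z_P}\,\gamma_r\le\exp\Big(\frac r2\int|x|^2dP\Big)\sum_{j\ge0}\frac{r^j}{j!}\Big\|\int x^{\otimes j}d\sigma\Big\|^2 .
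\]
\end{lemma}
\begin{proof}
Jensen's inequality gives $Z_P\ge\exp(-\frac r2\int|x|^2dP)$. Also $\int Z_\sigma^2\gamma_r=\iint e^{r\langle x,x'\rangle}d\sigma(x)\,d\sigma(x')$. Expand the exponential; the hypothesis on $\sigma$ gives absolute convergence.
\end{proof}

Put $r_1=1/(4Kd)$, and measure the mismatch of moments by
\[
\Delta_n(X,\tX)^2=\sum_{j=1}^n\frac{r_1^j}{j!}\big\|\E X^{\otimes j}-\E\tX^{\otimes j}\big\|^2 .
\]

\begin{lemma}\label{lem:ends}
Let $X,\tX$ be centered and stable, and let $0<q\le1$. Then $D(T)\le KTd$, and
\begin{gather}
D(qr_1)\le2\Delta_n(X,\tX)^2+16q^{n+1},\label{low}\\
|I(X,t)-I(\tX,t)|\le\frac t2\big|\E|X|^2-\E|\tX|^2\big|+e^{Kt}\sqrt{2Ktd\,D(t)} .\label{Icont}
\end{gather}
\end{lemma}
\begin{proof}
Take $X$ and $\tX$ independent. Convexity of relative entropy gives $D(T)\le\frac T2\E|X-\tX|^2\le KTd$.

By sub-Gaussianity,
\begin{equation}\label{subg}
\sum_{j\ge0}\frac{r_1^j}{j!}\E|X|^{2j}=\E\,e^{\sqrt{2r_1}\langle N,X\rangle}\le\E\,e^{Kr_1|N|^2}=\Big(1-\frac1{2d}\Big)^{-d/2}\le2 .
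\end{equation}
Apply Lemma~\ref{lem:low} at $r=qr_1$, with $P=P_{\tX}$ and $\sigma=P_X-P_{\tX}$. The left side is a $\chi^2$-divergence, so it dominates $D(qr_1)$. The prefactor is at most $e^{1/8}<2$. By \eqref{subg}, the terms with $j>n$ sum to at most $8q^{n+1}$. This proves \eqref{low}.

For \eqref{Icont}, realize $\tilde\theta$ as the solution of $d\tilde\theta_r=\tilde f_r(\tilde\theta_r)\,dr+dW_r$, with the same $W$ that drives $\theta$. By Gronwall's inequality,
\[
|f_r(\theta_r)-\tilde f_r(\tilde\theta_r)|\le|v_r(\theta_r)|+K\int_0^re^{K(r-\rho)}|v_\rho(\theta_\rho)|\,d\rho .
\]
Take norms in $L^2(\Omega\times[0,t])$. The norm of $v_r(\theta_r)$ is $\sqrt{2D(t)}$ by \eqref{der}. Young's convolution inequality then bounds the norm of the left side by $e^{Kt}\sqrt{2D(t)}$. Each of $f_r(\theta_r)$ and $\tilde f_r(\tilde\theta_r)$ has norm at most $\sqrt{Ktd}$. Now use \eqref{immse} and $\mm(X,r)=\E|X|^2-\E|f_r(\theta_r)|^2$.
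\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mom}(i)]
We may assume that the laws differ and that their common mean is zero. By \eqref{low}, $D(r)=O(r^{n+1})$ as $r\to0$. For $b<n+1$, letting $r_0\to0$ in \eqref{three} gives $D(t)\le(t/T)^{\kappa b}KTd$. Let $b\uparrow n+1$, and then apply \eqref{Icont}.
\end{proof}

\subsection{The Lower Bound}

Fix $k\ge3$ and $\ell\ge1$. Write $x\in\R^{k\ell}$ as $k$ groups $x^{(1)},\dots,x^{(k)}\in\R^\ell$. For a unit vector $\omega\in\R^{\ell^k}$, define
\[
p_\omega(x)=\langle\omega,x^{(1)}\otimes\dots\otimes x^{(k)}\rangle,\qquad
g_\omega=\max\{-1,\min\{1,p_\omega\}\}.
\]
Let $X_\omega$ have density $(1+g_\omega/2)\gamma_1$, and let $G$ be standard normal in $\R^{k\ell}$.

\begin{lemma}\label{lem:ex}
The input $X_\omega$ is $(3,T)$-stable for all $T$, and it has the moments of $G$ up to order $k-1$. The relative entropy of its output at SNR $t$ from that of $G$ equals $I(G,t)-I(X_\omega,t)$. This quantity is at least $\eta^k$, where $\eta=t/(810(1+t))$.
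\end{lemma}
\begin{proof}
The function $g_\omega$ is odd in each group, and a monomial of degree below $k$ omits some group. So $(1+g_\omega/2)\gamma_1$ is a density with the stated moments. Every posterior has density at most $3$ with respect to a Gaussian law of covariance $\Id/(1+r)$, which gives stability. The first two moments match, so the relative entropy is the difference of the output entropies, and hence of the informations.

Put $\rho^2=t/(1+t)$. The normalized output $Y_t/\sqrt{1+t}$ has density $(1+u)\gamma_1$, where
\[
u(y)=\tfrac12\E\,g_\omega\big(\rho y+\sqrt{1-\rho^2}\,N\big).
\]
Since $|u|\le\frac12$, the relative entropy is at least $\frac13\E u(G)^2$. The polynomial $p_\omega$ is a unit vector in the $k$-th Hermite chaos, so $\E u(G)^2\ge\frac14\rho^{2k}(\E[g_\omega p_\omega(G)])^2$.

Hypercontractivity gives $\E p_\omega(G)^4\le9^k$. By the Paley--Zygmund inequality,
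\[
\E[g_\omega p_\omega(G)]\ge\tfrac14\Pr\{p_\omega(G)^2\ge\tfrac14\}\ge9^{-k}/8 .
\]
The relative entropy is therefore at least $(\rho^2/81)^k/768\ge\eta^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mom}(ii)]
By scaling, assume $K=3$. Take $k=n+1$ and $\ell=1$. Let $X$ consist of $\lfloor d/k\rfloor$ independent copies of $X_\omega$, padded with independent standard normal coordinates. Let $\tX$ be standard normal. Posterior covariances are block diagonal, so $X$ is stable. Relative entropy and information add over blocks, and $\lfloor d/k\rfloor\eta^k\ge d\,e^{-Cn}$.
\end{proof}

\subsection{The Noiseless Limit}

At infinite SNR, Theorem~\ref{thm:mono} becomes a logarithmic Sobolev inequality whose constant improves with the number of matching moments. For an improvement relative to the Gaussian under a matching mean, see \cite{FIL}.

\begin{corollary}\label{cor:lsi}
Let $X,\tX$ have densities $e^{-V},e^{-\tilde V}$, where $V,\tilde V$ are $C^2$ with Hessians between $\alpha\,\Id$ and $\beta\,\Id$, and $\alpha>0$. If their moments agree up to order $n\ge1$, then
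\[
D(X\|\tX)\le\frac{\beta^2}{2\alpha^3(n+1)}\,\E|\nabla V(X)-\nabla\tilde V(X)|^2 .
\]
\end{corollary}
\begin{proof}
Assume that the laws differ. The Brascamp--Lieb and Cram\'er--Rao inequalities allow $K_+(r)=1/(\alpha+r)$ and $K_-(r)=1/(\beta+r)$. By \eqref{mono}, $\nu(r)(1+r/\alpha)^3(1+r/\beta)^{-2}$ is nondecreasing. It is at least $n+1$: otherwise $\nu\le b<n+1$ near zero, contradicting $D(r)=O(r^{n+1})$. Hence
\[
\liminf_{r\to\infty}\frac{r^2J(r)}{2D(r)}\ge(n+1)\frac{\alpha^3}{\beta^2}.
\]
As $r\to\infty$, $D(r)\to D(X\|\tX)$ by data processing and lower semicontinuity. The quantity $r^2J(r)$ is the relative Fisher information between $X+N/\sqrt r$ and $\tX+N/\sqrt r$. The potentials of these laws converge pointwise to $V$ and $\tilde V$, and by \eqref{hj} their Hessians lie between $0$ and $\beta\,\Id$. Their gradients therefore converge locally uniformly, with a common linear growth bound. Dominated convergence finishes the proof.
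\end{proof}

\section{A Dimension-Free Bernstein Theorem for Conditional Expectation}\label{s:bern}

We now turn to the explicit formula \eqref{In}.

\begin{theorem}\label{thm:bern}
Let $X$ be stable, and let $U$ be a square-integrable real function of $X$. For all $n\ge1$ and $0<r\le t$,
\begin{equation}\label{bern}
\E\big(E_n[U\mid Y_r]-\E[U\mid Y_r]\big)^2\le Ce^{-c\sqrt n}\,\Var(U).
\end{equation}
Consequently, $0\le I_n(X,t)-I(X,t)\le Cd\,e^{-c\sqrt n}$. If $X$ is uniform on $\{\pm\sqrt K\}^d$, then $I_n(X,t)-I(X,t)\ge d\,e^{-C\sqrt n}$.
\end{theorem}

The proof combines two facts. A function orthogonal to $\SP_n$ is nearly erased by a small amount of extra noise. A conditional expectation is analytic, so the effect of that noise on it can be undone to high order. We write $\|w\|_r^2=\E\|w(\theta_r)\|^2$.

\begin{lemma}\label{lem:decay}
Suppose $g\in\cC$ satisfies $\E[g(\theta_t)p(\theta_t)]=0$ for all $p\in\SP_n$. Put $g_r=Q_{r,t}g$. Then $\|g_r\|_r^2\le(r/t)^{\kappa(n+1)}\|g\|_t^2$ for $0<r\le t$.
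\end{lemma}
\begin{proof}
Let $L_r=-\Delta+\nabla V_r\cdot\nabla$. For $w\in\cC$, the integrated Bochner formula \cite{BGL} and \eqref{hj} give
\begin{equation}\label{boch}
\|L_rw\|_r^2=\|\nabla^2w\|_r^2+\E\langle\nabla w,\nabla^2V_r\nabla w\rangle(\theta_r)\le\|\nabla^2w\|_r^2+\tfrac1r\|\nabla w\|_r^2 .
\end{equation}
Assume $g\ne0$, and put $\phi=\|g_r\|_r^2$ and $\psi=\|\nabla g_r\|_r^2$. Both are positive, since $g_r$ is nonzero and has mean zero. From $\cD g_r=0$ and $\cD\nabla g_r=-A_r\nabla g_r$ we get
\[
\phi'=\psi,\qquad\psi'\ge\|\nabla^2g_r\|_r^2-2K\psi .
\]
Also $\psi=\E[g_rL_rg_r]$, so \eqref{boch} gives $\psi^2\le\phi\,(\|\nabla^2g_r\|_r^2+\psi/r)$. It follows that $e^{2Kr}r\psi/\phi$ is nondecreasing.

By the Brownian bridge decomposition, $\theta_r$ is an observation of $Z=\theta_t/t$ through a Gaussian channel of SNR $rt/(t-r)$. Apply Lemma~\ref{lem:low} with $P=P_Z$ and $d\sigma=g(tz)\,dP_Z(z)$, both translated so that $P$ is centered. This gives $\phi(r)=O(r^{n+1})$. As in the proof of Corollary~\ref{cor:lsi}, we conclude that $e^{2Kr}r\psi/\phi\ge n+1$. Integrating $(\log\phi)'\ge\kappa(n+1)/r$ proves the lemma.
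\end{proof}

The next lemma is a dimension-free bound on conditional cumulants. It plays the role that the scalar derivative bounds play in \cite{AC}.

\begin{lemma}\label{lem:cum}
Let $0<r\le t$ and $j\ge1$, and let $F$ be measurable with polynomial growth. With $M_0=e^{KT}/\sqrt{T-t}$,
\[
\|\nabla^jQ_{r,T}F(\theta)\|\le j!\,M_0^j\,\Var\big(F(\theta_T)\mid\theta_r=\theta\big)^{1/2}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{a:cum}.\end{proof}

Put $M=\max\{1,\,2/t,\,K,\,(1+\sqrt K)M_0\}$, and define
\[
|w|_{a,r}=\sum_{j\ge0}\frac{a^j}{j!}\|\nabla^jw\|_r .
\]

\begin{lemma}\label{lem:norm}
Let $w\in\cC$, $t/2\le r\le\rho\le t$ and $0<a\le1/(2M)$. If $\rho-r\le a$ and $0<\delta\le a$, then
\[
|Q_{r,\rho}w|_{a-(\rho-r),\,r}\le|w|_{a,\rho},\qquad
|L_rw|_{a-\delta,\,r}\le3\delta^{-2}|w|_{a,r}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{a:norm}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bern}]
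The input $\sqrt{r/t}\,X$ is stable, so it suffices to treat $r=t$. By density, we may take $U$ bounded, centered and of variance one.

Let $u(\theta)=\E[U\mid\theta_t=\theta]$. Then $u=Q_{t,T}F$ with $F(\theta)=\E[U\mid\theta_T=\theta]$. Lemma~\ref{lem:cum} gives $u\in\cC$ and $|u|_{1/(2M),t}\le2$. Let $g$ be $u$ minus its projection onto $\SP_n$. Then $\|g\|_t^2=\E[gu(\theta_t)]$, and this is the left side of \eqref{bern}.

Put $k=\lceil\sqrt n\rceil$, $s=1/(96eM^2k)$ and $r_*=t-s$. Note that $s\le1/(4M)\le t/8$. For $w\in\cC$, formula \eqref{ito} gives
\[
\frac d{dr}\E[g_r\,Q_{r,\rho}w]=\E\langle\nabla g_r,\nabla Q_{r,\rho}w\rangle=\E[g_r\,L_rQ_{r,\rho}w].
\]
Hence, for $r_*\le\rho\le t$,
\begin{equation}\label{duh}
\E[g_\rho\,w(\theta_\rho)]=\E[g_{r_*}\,Q_{r_*,\rho}w]+\int_{r_*}^\rho\E[g_r\,L_rQ_{r,\rho}w]\,dr .
\end{equation}
Start from $\rho_0=t$ and $w_0=u$, and iterate \eqref{duh} $k$ times. The $j$-th iterate involves
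\[
w_j=L_{\rho_j}Q_{\rho_j,\rho_{j-1}}w_{j-1},\qquad t\ge\rho_1\ge\dots\ge\rho_j\ge r_*,
\]
integrated over a simplex of volume $s^j/j!$.

We bound $w_j$ by Lemma~\ref{lem:norm}, starting at radius $1/(2M)$ and using $\delta=1/(4Mj)$. The operators $Q$ reduce the radius by at most $s\le1/(4M)$ in total, and the operators $L$ reduce it by $1/(4M)$. Thus, for $1\le j\le k$,
\[
\frac{s^j}{j!}\|w_j\|_{\rho_j}\le2\,\frac{s^j}{j!}(48M^2j^2)^j\le2(48eM^2sj)^j\le2^{1-j}.
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:decay} now give
\[
\|g\|_t^2\le4\|g_{r_*}\|_{r_*}+2^{1-k}\|g\|_t\le\big(4e^{-\kappa(n+1)s/(2t)}+2^{1-k}\big)\|g\|_t .
\]
This proves \eqref{bern}. To bound $I_n-I$, sum \eqref{bern} over the coordinates of $X$ and integrate over $r$.

For the lower bound, scale so that $K=1$. The coordinates are independent, so $\pp_n-\mm$ is $d$ times its scalar value. The scalar conditional mean is
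\[
\tanh(\sqrt r\,y)=\int_0^\infty\frac{\sin(\xi\sqrt r\,y)}{\sinh(\pi\xi/2)}\,d\xi .
\]
For odd $k$, its $k$-th normalized Hermite coefficient has absolute value
\[
a_k=\int_0^\infty\frac{(\xi\sqrt r)^ke^{-r\xi^2/2}}{\sqrt{k!}\,\sinh(\pi\xi/2)}\,d\xi .
\]
On $\sqrt k\le\xi\sqrt r\le\sqrt k+1$, Stirling's formula gives $(\xi\sqrt r)^ke^{-r\xi^2/2}\ge c\,k^{-1/4}\sqrt{k!}$. So $a_k\ge e^{-C\sqrt k}$ for $r\in[t/2,t]$. The scalar output density is at least $e^{-r/2}\gamma_1$. The scalar gap is therefore at least $e^{-r/2}a_k^2$, where $k$ is the odd member of $\{n+1,n+2\}$. Integrate over $r\in[t/2,t]$.
\end{proof}

\section{Application: Sample Complexity of Estimating Information}\label{s:est}

Let $m^*(d,\varepsilon)$ be the least $m$ with the following property. Some estimator based on $m$ i.i.d.\ samples of $X$ is within $\varepsilon$ of $I(X,t)$ with probability at least $2/3$, for every centered stable $X$ in $\R^d$. Let $\widehat X$ be uniformly distributed on the samples.

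\begin{theorem}\label{thm:samp}
Let $d\ge C$ and $e^{-d^{1/4}}\le\varepsilon\le1$.

\emph{(i)} We have $d^{\,c\log(d/\varepsilon)}\le m^*(d,\varepsilon)\le d^{\,C\log(d/\varepsilon)}$. The upper bound also suffices for learning the law of $Y_t$ to relative entropy $\varepsilon$, with probability at least $2/3$.

\emph{(ii)} There are $n\le C\log^2(d/\varepsilon)$ and $m\le d^{\,C\log^2(d/\varepsilon)}$ such that, for every centered stable $X$, $|I_n(\widehat X,t)-I(X,t)|\le\varepsilon$ with probability at least $2/3$. The same guarantee holds for a Riemann sum for $I_n(\widehat X,t)$ that takes $d^{\,C\log^2(d/\varepsilon)}$ arithmetic operations.
\end{theorem}

\begin{proof}
\emph{Upper bound in (i).} Put $q=\min\{1/2,\,r_1/t,\,t/r_1\}$, so that $q\ge c/d$. Let $n\ge2$ and $m=\lceil24q^{-(n+1)}\rceil$. By \eqref{subg}, $\E\,\Delta_n(\widehat X,X)^2\le2/m$. So with probability at least $2/3$,
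\[
\Delta_n(\widehat X,X)<\tfrac12q^{(n+1)/2}.
\]
Fix a sequence of centered stable inputs that is dense in this class for $\Delta_n$. Let $\tX$ be its first member with $\Delta_n(\widehat X,\tX)<\frac12q^{(n+1)/2}$. On the event above, $\tX$ exists and $\Delta_n(X,\tX)^2\le q^{n+1}$.

Take $r_0=qr_1\le t$. Then $t/r_0\le q^{-2}$, and $D(r_0)\le18q^{n+1}$ by \eqref{low}. Inequality \eqref{three} with $b=(n+1)/4$ gives
\[
D(t)\le\max\big\{18q^{(n+1)/2},\ KTd\,(t/T)^{\kappa(n+1)/4}\big\}\le Cd\,e^{-cn}.
\]
Moreover,
\[
\big|\E|X|^2-\E|\tX|^2\big|\le\frac{\sqrt{2d}}{r_1}\,\Delta_n(X,\tX)\le Cd^{3/2}\,2^{-n/2}.
\]
Take $n=\lceil C\log(d/\varepsilon)\rceil$. Then $D(t)\le\varepsilon$, and \eqref{Icont} gives $|I(X,t)-I(\tX,t)|\le\varepsilon$.

\emph{Lower bound in (i).} We use the standard $\chi^2$ method for mixtures. By scaling, assume $K=3$. In Lemma~\ref{lem:ex}, take
\[
\ell=\lfloor d^{1/4}\rfloor,\qquad k=\Big\lfloor\frac{\log(d/\varepsilon)}{4\log(1/\eta)}\Big\rfloor,
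\]
and put $B=\lfloor\sqrt d\rfloor$. For large $d$ we have $3\le k\le d^{1/4}$, so $Bk\ell\le d$. Also $B\eta^k\ge B(\varepsilon/d)^{1/4}>2\varepsilon$.

Under the null hypothesis, $X$ is standard normal. Under the alternative, draw $\omega_1,\dots,\omega_B$ independently and uniformly from the unit sphere. Let $X$ consist of independent blocks $X_{\omega_1},\dots,X_{\omega_B}$, padded with standard normal coordinates. Every such input is centered and stable, and its information is more than $2\varepsilon$ below that of the null. A successful estimator thus forces total variation distance at least $1/3$ between the two laws of the $m$ samples.

For independent uniform $\omega,\omega'$, put $\Phi(\omega,\omega')=\E[g_\omega(G)g_{\omega'}(G)]$. The $\chi^2$-divergence between the two laws satisfies
\[
1+\chi^2=\Big(\E_{\omega,\omega'}(1+\Phi/4)^m\Big)^B\le\Big(\E_{\omega,\omega'}\,e^{m\Phi/4}\Big)^B .
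\]
For fixed $\omega'$, the function $\Phi$ is odd and $1$-Lipschitz in $\omega$. Concentration on the sphere \cite{BGL} therefore gives
\[
\E_\omega e^{m\Phi/4}\le\exp\frac{m^2}{32(\ell^k-2)}.
\]
If $m^2\le(\ell^k-2)/B$, then $\chi^2\le e^{1/32}-1$, and the total variation distance is below $0.1$. Hence $m^*>\sqrt{(\ell^k-2)/B}\ge d^{\,c\log(d/\varepsilon)}$.

Part (ii) is proved in Appendix~\ref{a:plug}.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:cum}}\label{a:cum}

Let $\pi$ be the law of $\theta_T$ given $\theta_r=\theta$. The drift of the observation process is $K$-Lipschitz, so $|\nabla Q_{\rho,T}w|\le e^{KT}Q_{\rho,T}|\nabla w|$ for $w\in\cC$. By It\^o's isometry,
\[
\Var_\pi(w)=\int_r^T\E\big[|\nabla Q_{\rho,T}w(\theta_\rho)|^2\mid\theta_r=\theta\big]\,d\rho\le C_P\int|\nabla w|^2d\pi,
\qquad C_P=(T-r)e^{2KT}.
\]

For a symmetric $j$-tensor $\tau$, define the Appell polynomial
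\[
a_\tau(z)=\Big\langle\tau,\ \nabla_h^j\frac{e^{\langle h,z\rangle}}{\int e^{\langle h,z'\rangle}d\pi(z')}\Big|_{h=0}\Big\rangle .
\]
For $j\ge1$ it has mean zero under $\pi$. Also $\partial_la_\tau=j\,a_{\tau_l}$, where $\tau_l$ is $\tau$ with its first index fixed to $l$. The Poincar\'e inequality above and induction on $j$ give $\int a_\tau^2\,d\pi\le(j!)^2C_P^j\|\tau\|^2$.

The density of $\pi$ is proportional to $e^{\Lambda_T(z)}\gamma_{T-r}(z-\theta)$. Replacing $\theta$ by $\theta+(T-r)h$ therefore tilts $\pi$ by $e^{\langle h,z\rangle}$. Hence
\[
\langle\tau,\nabla^jQ_{r,T}F(\theta)\rangle=(T-r)^{-j}\int Fa_\tau\,d\pi .
\]
Subtract the mean of $F$, apply the Cauchy--Schwarz inequality, and use $\sqrt{C_P}/(T-r)\le M_0$.\qed

\section{Proof of Lemma~\ref{lem:norm}}\label{a:norm}

Let $e$ be a unit vector. Then $\langle e,f_r\rangle=Q_{r,T}\langle e,f_T\rangle$, and the conditional variance of $\langle e,f_T(\theta_T)\rangle$ given $\theta_r$ is at most $K$. Let $b$ be either of the vector fields $f_r$ and $\nabla V_r$, with $r\in[t/2,t]$. Lemma~\ref{lem:cum} and \eqref{hj} give $\|\nabla^i\langle e,b\rangle\|\le i!M^i$ pointwise, for all $i\ge1$.

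Write $n_j=\|\nabla^jw\|_r/j!$. By the Leibniz rule,
\begin{equation}\label{comm}
\frac1{j!}\big\|\nabla^j(b\cdot\nabla w)-b\cdot\nabla\nabla^jw\big\|_r
\le\frac1{j!}\sum_{i=1}^j\binom ji i!M^i\|\nabla^{j-i+1}w\|_r
=\sum_{i=1}^jM^i(j-i+1)\,n_{j-i+1}.
\end{equation}
Denote the last sum by $(\mathcal Rn)_j$. If $0\le x\le1/(2M)$, then $\sum_{i\ge1}(Mx)^i\le1$. So every nonnegative sequence $(n_j)$ satisfies
\begin{equation}\label{gen}
\sum_{j\le k}x^j(\mathcal Rn)_j\le\sum_{1\le j\le k}j\,n_jx^{j-1}\qquad\text{for all }k .
\end{equation}

For the first claim, let $w_r=Q_{r,\rho}w$ and $n_j(\tau)=\|\nabla^jw_{\rho-\tau}\|_{\rho-\tau}/j!$. Since $\cD w_r=0$, the tensor $-\cD\nabla^jw_r$ is the commutator in \eqref{comm} with $b=f_r$. Dynkin's formula and the $L^2$ contractivity of conditional expectation give
\[
n_j(\tau)\le n_j(0)+\int_0^\tau(\mathcal Rn(\tau'))_j\,d\tau' .
\]
Let $\bar n$ solve the triangular linear system $\bar n'=\mathcal R\bar n$ with $\bar n(0)=n(0)$. Its coefficients are nonnegative, so $n\le\bar n$ by Gronwall's inequality. By \eqref{gen}, $\sum_{j\le k}\bar n_j(\tau)(a-\tau)^j$ is nonincreasing for $0\le\tau\le a$. Take $\tau=\rho-r$ and let $k\to\infty$.

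For the second claim, let $\Psi(x)=|w|_{x,r}$, and assume $\Psi(a)<\infty$. Apply \eqref{boch} to the entries of $\nabla^jw$, and apply \eqref{comm} and \eqref{gen} with $b=\nabla V_r$. For $0\le x<a$ this gives
\[
|L_rw|_{x,r}\le\Psi''(x)+(\sqrt M+1)\Psi'(x).
\]
The power series $\Psi$ has nonnegative coefficients. Hence $\Psi'(a-\delta)\le\Psi(a)/\delta$ and $\Psi''(a-\delta)\le2\Psi(a)/\delta^2$. The claim follows because $(\sqrt M+1)\delta\le1$.\qed

\section{Proof of Theorem~\ref{thm:samp}(ii)}\label{a:plug}

Let $h$ be the vector of orthonormal Hermite polynomials of degree at most $n$. It has at most $(d+1)^n$ entries. Put $\Gamma=\E[h(Y_r)h(Y_r)^{\mathsf T}]$, $\beta=\E[h(Y_r)X^{\mathsf T}]$ and $\Xi=\Gamma^{-1}\beta$. Then
\[
\pp_n(X,r)=\E|X|^2-\tr(\beta^{\mathsf T}\Xi).
\]
Hats denote the same quantities for $\widehat X$.

For $p\in\SP_n$, the Hermite expansion shows that $(y\cdot\nabla)^jp$ has $L^2(\gamma_1)$-norm at most $|y|^j\sqrt{n!/(n-j)!}$ times that of $p$. By Taylor's formula, translation by $y$ has norm at most $(1+|y|)^n$ on $\SP_n$. Using this for $y$ and for $-y$,
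\begin{equation}\label{gram}
(1+|y|)^{-2n}\Id\preceq\E[h(y+N)h(y+N)^{\mathsf T}]\preceq(1+|y|)^{2n}\Id .
\end{equation}

Let $\mathcal E$ be the event that the sample mean of $|X|^2$ is at most $10Kd$. It has probability at least $0.9$. On $\mathcal E$, Jensen's inequality and \eqref{gram} give $\Gamma,\widehat\Gamma\succeq(Cd)^{-n}\Id$ for all $r\le t$. We have $\tr(\Xi^{\mathsf T}\Gamma\Xi)\le\E|X|^2$, and likewise with hats. So $\|\Xi\|^2$ and $\|\widehat\Xi\|^2$ are at most $(Cd)^{n+1}$ on $\mathcal E$. Furthermore,
\[
\tr(\beta^{\mathsf T}\Xi)-\tr(\widehat\beta^{\mathsf T}\widehat\Xi)
=\tr\big[(\beta-\widehat\beta)^{\mathsf T}(\Xi+\widehat\Xi)\big]+\tr\big[\widehat\Xi^{\mathsf T}(\widehat\Gamma-\Gamma)\Xi\big].
\]

By \eqref{gram}, each entry of $\widehat\Gamma$ and $\widehat\beta$ is the sample mean of a function bounded by $(1+|x|)(1+\sqrt t|x|)^{2n}$. By \eqref{subg}, its variance is at most $(Cdn)^{Cn}/m$. The same bound holds for the sample mean of $|X|^2$. Integrating over $r$,
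\[
\E\big[\,|I_n(\widehat X,t)-I_n(X,t)|\,1_{\mathcal E}\big]\le(Cdn)^{Cn}/\sqrt m .
\]
By Theorem~\ref{thm:bern}, some $n\le C\log^2(d/\varepsilon)\le Cd$ makes $I_n(X,t)-I(X,t)\le\varepsilon/3$. Then some $m\le d^{\,C\log^2(d/\varepsilon)}$ makes the last display at most $\varepsilon/30$. By Markov's inequality, with probability at least $0.8$ the event $\mathcal E$ holds and $|I_n(\widehat X,t)-I(X,t)|\le2\varepsilon/3$.

Finally, $\pp_n(\widehat X,r)$ is nonincreasing in $r$, because averaging a polynomial over added Gaussian noise does not raise its degree. On $\mathcal E$ it is at most $10Kd$. A Riemann sum with $\lceil Cd/\varepsilon\rceil$ nodes therefore has error at most $\varepsilon/3$. Each node requires only the sample moments up to order $2n$ and linear algebra in dimension at most $(d+1)^n$.\qed

\end{document}
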